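# Deterministic Approximation Scheme for the Balanced k-Correlation Clustering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Balanced 2-Correlation Clustering Problem (B2-CorCP) asks for a bisection of a labeled complete graph with the fewest disagreements. Ji et al. gave a $(3,24)$-balanced approximation algorithm for $M$-positive edge dominant graphs with $M\ge3$. We give a deterministic $(1,1+\varepsilon)$-balanced approximation algorithm for all labeled complete graphs, with running time $2^{O(1/\varepsilon^2)}n^{O(1)}$ on $n$ vertices. More generally, for $k\ge2$ clusters of arbitrary prescribed sizes and $0<\varepsilon\le1/2$, the algorithm meets the sizes exactly and achieves ratio $1+\varepsilon$ in time $\min\{k,1/\varepsilon\}^{O(k/\varepsilon^2)}n^{O(1)}$. It is therefore a polynomial time approximation scheme whenever $k=O(\log n)$. Under the Gap Exponential Time Hypothesis, this range of $k$ is best possible, even for equal sizes.

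**Key words:** balanced clustering; k-correlation clustering; prescribed cluster sizes; approximation scheme

## 1 Introduction

The Correlation Clustering Problem (CorCP) of Bansal et al. [1] groups objects using only pairwise comparisons. Every edge of a complete graph is labeled positive or negative. A partition of the vertices disagrees with the positive edges that it cuts and with the negative edges that it does not cut. Throughout, graphs are unweighted and the number of disagreements is to be minimized.

Charikar et al. [2] proved that the CorCP is APX-hard and gave a deterministic 4-approximation algorithm. Later ratios include 2.06 [3] and 1.387 [4]. For a fixed number $k$ of clusters, Giotis and Guruswami [5] found a Polynomial Time Approximation Scheme (PTAS). Karpinski and Schudy [6] gave a randomized scheme with running time $n^22^{O(k^6/\varepsilon^2)}$. Neither scheme controls the cluster sizes. Constant ratios are known when $k$ is part of the input [7], and when sizes are only bounded from above [8, 9].

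Ji et al. [10] introduced the Balanced 2-CorCP (B2-CorCP), in which the two clusters must have equal size. They assume that every vertex has at least $M\ge3$ times as many positive edges as negative edges. Their algorithm has ratio 24, and its cluster sizes may differ by a factor of 3. They leave open the range $1\le M<3$ and the case of unrestricted labels.

Approximation schemes with exact sizes are available for two special kinds of input. If every vertex has $\Omega(n)$ positive edges, the scheme of Arora et al. [11] for dense minimum bisection transfers to the B2-CorCP; see also Ref. [12] for approximately balanced cuts in such graphs. If the positive edges already form disjoint cliques, Liu et al. [13] give an efficient scheme for any number of prescribed sizes. For general labels, the optimum may be far below $n^2$, so an additive error of $\varepsilon n^2$ is not enough.

This paper makes two contributions.

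(1) For every labeled complete graph, any $k\ge2$ prescribed sizes, and $0<\varepsilon\le1/2$, we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $\min\{k,1/\varepsilon\}^{O(k/\varepsilon^2)}n^{O(1)}$ (Theorem 3). For the B2-CorCP, this improves $(3,24)$ to $(1,1+\varepsilon)$ and removes the dominance assumption.

(2) We prove that the B2-CorCP is NP-hard on $M$-positive edge dominant graphs for every fixed $M\ge1$ (Theorem 4). Under the Gap Exponential Time Hypothesis (Gap-ETH), the linear dependence of our exponent on $k$ is optimal for small fixed $\varepsilon$ (Theorem 5).

We use several known ideas. Enumerating the labels of a sample is the method of Refs. [5, 6, 11], and sampling by squared row length comes from Ref. [14]. The continuous formulation is in the style of Hager and Krylyuk [15], and we round it by pipage rounding [16]. Convex bounds for that formulation appear in Ref. [17]. Lemma 6 is a standard dependent random choice argument [18]. Discarding vertices to localize the clusters is related to preclustering [19], and completing a partial solution is also a step of Ref. [13].

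Two further steps give the result. We sample only the difference between the optimum and a constant-factor clustering, which makes the error relative. We also break the optimal clusters into pieces with short descriptions, which removes the factor $\log k$ from the exponent.

Section 2 formulates the problem. Sections 3 and 4 give the algorithm and its analysis. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Definition and Formulation

Let $G=(V,E^+\cup E^-)$ be a labeled complete graph with $V=[n]=\{1,\dots,n\}$.

**Definition 1 (Prescribed-size CorCP)** Given $G$ and positive integers $n_1,\dots,n_k$ with sum $n$, find a partition $V_1,\dots,V_k$ with $|V_i|=n_i$ and the fewest disagreements. The case $n_1=\dots=n_k$ is the Balanced $k$-CorCP (B$k$-CorCP).

**Definition 2 ($(\alpha,\beta)$-balanced approximation [10])** An algorithm for the B$k$-CorCP is $(\alpha,\beta)$-balanced if its cluster sizes differ by a factor of at most $\alpha$ and its cost is at most $\beta$ times the optimum.

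**Definition 3 ($M$-positive edge dominant graph [10])** The graph $G$ is $M$-positive edge dominant if each vertex has at least $M$ times as many positive edges as negative edges.

Let $A$ be the adjacency matrix of $E^+$ **with ones on the diagonal**. Put $N(v)=\{u:A_{uv}=1\}$, $d_v=|N(v)|$, and $a(X,Y)=\sum_{u\in X,v\in Y}A_{uv}$. We write $\|\cdot\|$ for the Frobenius norm. For 0–1 matrices, $\|X-Y\|^2$ is the Hamming distance, so it obeys the triangle inequality.

The *value* of a family $\mathcal P$ of disjoint sets is $g(\mathcal P)=\sum_{P\in\mathcal P}a(P,P)$. Counting ordered pairs shows that every feasible partition $\mathcal C$ satisfies

$$2\,\mathrm{cost}(\mathcal C)=a(V,V)+\sum_i n_i^2-2g(\mathcal C).\tag{1}$$

Fix an optimal partition $\mathcal C^*$, and put $g^*=g(\mathcal C^*)$ and $Q=2\,OPT$. By Formula (1), it suffices to find a feasible partition of value at least $g^*-\varepsilon Q/2$.

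**Definition 4 (Packable vector)** A vector $(s_1,\dots,s_K)$ of nonnegative integers is packable if some map $\psi:[K]\to[k]$ satisfies $\sum_{j:\psi(j)=i}s_j\le n_i$ for every $i$.

For a nonnegative integer vector $s$, we relax the choice of disjoint sets of sizes at most $s_1,\dots,s_K$ to the polytope

$$\mathcal Z(s)=\Big\{Z\in\mathbb R_{\ge0}^{n\times K}:\ \sum_jZ_{vj}\le1\ \ \forall v,\quad \sum_vZ_{vj}\le s_j\ \ \forall j\Big\},$$

with objective $g(Z)=\mathrm{tr}(Z^{\mathsf T}AZ)$.

We need three published results.

- The unconstrained CorCP on complete graphs has a deterministic polynomial time 4-approximation algorithm [2].
- A rational concave quadratic function can be maximized exactly over a rational polytope in polynomial time [20].
- If $X$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$ and $Y$ has rank at most $k$, then $\|X-Y\|^2\ge\sum_{i>k}\sigma_i^2$ (the Eckart–Young theorem [21]).

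All samples come from a standard small family. Fix a prime $p$ with $n\le p\le2n$. Given *rates* $x_v>0$, let $\pi_v$ be $\min\{1,x_v\}$ rounded up to a multiple of $1/p$. The *samples with rates $x_v$* are the $p^2$ sets

$$\{v:(iv+j)\bmod p<p\pi_v\},\qquad 0\le i,j<p.$$

For uniform $(i,j)$, vertex $v$ is included with probability $\pi_v$, and these events are pairwise independent.

## 3 Algorithm

Put $t=\lceil1024/\varepsilon\rceil$. Algorithm 1 has three phases. Phase 1 computes a reference partition that ignores the sizes. Phase 2 lists labelings of a small test set. Phase 3 extends each labeling to a feasible partition.

**Phase 1.** Run the algorithm of Ref. [2] and keep its $k$ largest clusters, or all of them if there are fewer. Split the remaining vertices into $k$ parts whose sizes differ by at most one. Discarding empty parts gives the *reference clusters* $D_1,\dots,D_h$, where $h\le2k$.

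Let $D$ be their $n\times h$ indicator matrix, and let $D(v)$ be the reference cluster containing $v$. Put $R=A-DD^{\mathsf T}$, and let $r_v$ be the number of nonzero entries in row $v$ of $R$.

**Phase 2.** Guess a value $\hat Q$ for $Q$. For $x\in(0,1]$, let the *representative* $w_i$ be the $\lceil x|D_i|\rceil$-th vertex of $D_i$. At most $n$ different systems $(w_1,\dots,w_h)$ arise. Take a sample $S$ with rates

$$\frac{t^2}{|D(v)|}+\frac{kt^2r_v}{\hat Q},\tag{2}$$

and let the *test set* be $T=S\cup\{w_1,\dots,w_h\}$.

A *labeling* is a map $\ell:T\to\{0,1,\dots,K\}$ that uses every nonzero label. Label 0 means "unassigned". The names of the nonzero labels are immaterial. If $k\le t$, we list the labelings given by all maps $T\to[k]$.

If $k>t$, we use a different list. Define

$$\Pi_{uv}=A_{uv}/d_u,\qquad \Gamma=(I+\Pi)^{11}.$$

Say that $u$ *sees* $w$ if $\Gamma_{uw}\ge1/(t^{55}d_w)$. Let $\Omega$ be a sample with rates $t^6/d_w$, and call its members *centers*. A vertex is *overloaded* if it sees more than $t^{80}$ centers. A *code* for $(T,\Omega)$ gives each $v\in T$ one of the following:

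- the symbol 0;
- an index $i$ with $|N(v)\cap D_i|\ge d_v/t$;
- a *route* $v=u_0,u_1,\dots,u_l$ of length $l\ge1$, in which each $u_j$ with $j<l$ is not overloaded and $u_{j+1}$ is a center seen by $u_j$.

The total length of the routes must be at most $|T|+8kt^2$.

A code determines a labeling. Vertices with symbol 0 get label 0, and vertices with the same index form one class. Vertices with routes are divided into further classes by the transitive closure of the relation "the two routes share a vertex". We list the labelings of all codes, over all choices of $\Omega$.

**Phase 3.** Fix a labeling $\ell$. Let $e_1,\dots,e_K$ be the unit row vectors and let $e_0=0$. Define $n\times K$ matrices $Z^0$ and $W$ by their rows:

$$Z^0_v=e_{\ell(w_i)}\quad(v\in D_i),\qquad
W_v=\begin{cases}Z^0_v+(e_{\ell(v)}-Z^0_v)/\pi_v,&v\in S,\\ Z^0_v,&v\notin S.\end{cases}$$

Here $\pi_v$ is the probability given by the rates (2). Let $\lambda$ be the integral power of two with $\sqrt{\hat Q/k}\le t\lambda<2\sqrt{\hat Q/k}$. We will maximize

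$$H(Z)=g(Z)-\|D^{\mathsf T}(Z-W)\|^2-\frac{\|R(Z-W)\|^2}{2\lambda}-\frac\lambda2\|Z-Z^0\|^2.\tag{3}$$

The sizes of the classes are guessed through their squares. Put

$$b_j=\sum_{i:\ell(w_i)=j}|D_i|^2,\qquad \omega=\frac{\hat Q}{Kt}.$$

For $c\in\mathbb Z^K$, let $s_j^-$ and $s_j^+$ be the least and greatest nonnegative integers whose squares lie in $[\,b_j+c_j\omega,\ b_j+(c_j+1)\omega\,]$. Call $c$ *valid* if these integers exist, $s^-$ is packable, and $\sum_j|c_j|\le84Kt$. If $K=0$, Phase 3 simply records any feasible partition.

> **Algorithm 1 Reference-based algorithm**
>
> **Input:** A labeled complete graph, sizes $n_1,\dots,n_k$, and $\varepsilon$.
>
> **Output:** A partition with these sizes.
>
> 1. If $E^+$ forms disjoint cliques of sizes $n_1,\dots,n_k$, return them.
> 2. Compute $D_1,\dots,D_h$.
> 3. For each $\hat Q\in[n^2]$, each system of representatives, and each sample $S$ with rates (2) and $|S|\le66kt^2$, perform Steps 4–8.
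> 4. Form $T$ and its list of labelings.
> 5. For each listed labeling and each valid $c$, perform Steps 6–8.
> 6. Maximize $H$ over $\mathcal Z(s^+)$.
> 7. Round the maximizer to $K$ disjoint sets by Lemma 2. Trim the $j$-th set to $s_j^-$ vertices if it is larger.
> 8. Complete these sets to a feasible partition by Lemma 1, and record it.
> 9. Return the best recorded partition.

## 4 Analysis

Step 1 handles $Q=0$, so assume $Q>0$. Subsection 4.1 shows that a correct labeling of the test set suffices. Subsections 4.2 and 4.3 show that such a labeling is listed in each of the two cases.

### 4.1 From a labeling to a partition

**Lemma 1** Packability of $s\in\mathbb Z_{\ge0}^K$ can be decided, and a map $\psi$ found, in $3^K$ times polynomial time. Given $\psi$, any disjoint sets $P_j$ with $|P_j|\le s_j$ can be completed to a feasible partition of no smaller value.

**Proof** For $i=1,\dots,k$, compute the subsets of $[K]$ that fit into the first $i$ clusters. Each stage examines $3^K$ nested pairs of subsets. Given $\psi$, put $P_j$ into cluster $\psi(j)$ and fill the free places with the unused vertices. The value does not decrease, because $A$ is entrywise nonnegative. ■

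**Lemma 2** A rational $Z\in\mathcal Z(s)$ can be turned in polynomial time into a 0–1 matrix $Z'\in\mathcal Z(s)$ with $g(Z')\ge g(Z)$.

**Proof** Add a slack column, with no size bound and no contribution to $g$, so that every row sums to 1. Consider the bipartite graph on rows and columns whose edges are the fractional entries. No row has degree one. Hence, if there is an edge, there is a simple cycle or a simple path whose two ends are columns of degree one.

Add $+\theta$ and $-\theta$ alternately along it, where $\theta$ ranges over the interval that keeps all entries in $[0,1]$. Only the sums of the end columns of a path can change. Such a column has a single fractional entry, so its integer bound remains satisfied.

A non-slack column contributes 0, 1, or $2-2A_{uv}$ to the coefficient of $\theta^2$ in $g$, according as it has zero, one, or two changing entries. Thus $g$ is convex in $\theta$, and one endpoint of the interval is at least as good as $\theta=0$. Moving there makes another entry integral. At most $n(K+1)$ moves are needed, and a common denominator of the entries is preserved. ■

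Let $X^*$ be the 0–1 matrix with $X^*_{uv}=1$ exactly when $u$ and $v$ lie in the same optimal cluster. Then $\|A-X^*\|^2=Q$.

**Lemma 3** We have $\sum_vr_v=\|R\|^2\le19Q$ and $\|DD^{\mathsf T}-X^*\|^2\le20Q$.

**Proof** Let $X$ be the corresponding matrix of the 4-approximate clustering. The unconstrained optimum is at most $OPT$, so $\|A-X\|^2\le4Q$ and $\|X-X^*\|^2\le5Q$.

Let $U$ be the set of vertices outside the kept clusters. The nonzero singular values of $X$ are its cluster sizes, and $X^*$ has rank $k$. By the Eckart–Young theorem, $X$ has at most $5Q$ ones in $U\times U$. Hence $X^*$ has at most $10Q$ ones there. It also has at least $|U|^2/k$ ones there, by the Cauchy–Schwarz inequality.

The new parts of $U$ therefore contain at most $|U|(\lceil|U|/k\rceil-1)\le|U|^2/k\le10Q$ ordered pairs of distinct vertices. Thus $\|DD^{\mathsf T}-X\|^2\le15Q$, and the triangle inequality gives both claims. ■

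**Lemma 4** The function $H$ is concave and satisfies $H\le g$. It is a sum of one term for each column. If a column is zero in both $Z^0$ and $W$, its term is nonpositive.

**Proof** The inequality and the decomposition are immediate from Formula (3). The quadratic part of each term has matrix

$$A-DD^{\mathsf T}-\frac{R^2}{2\lambda}-\frac\lambda2I=-\frac{(R-\lambda I)^2}{2\lambda},$$

which is negative semidefinite. If the column is zero in $Z^0$ and $W$, the term equals its quadratic part. ■

A *refinement* is a family of disjoint nonempty sets, called *pieces*, each contained in an optimal cluster. It need not cover $V$. It induces a labeling in which each vertex receives the name of its piece, or 0 if it has none.

**Lemma 5** Let $\mathcal P$ be a refinement with $g(\mathcal P)\ge g^*-Q$. Some choice in Step 3 has the following property. If the labeling induced by $\mathcal P$ on $T$ is listed, then Algorithm 1 records a partition of value at least $g(\mathcal P)-39Q/t$.

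**Proof** Take $\hat Q=Q$, and let $\ell$ be the labeling of all of $V$ induced by $\mathcal P$.

(1) *The representatives.* Count the ordered pairs that lie in one reference cluster and have different labels. At most $19Q$ of them are negative edges, by Lemma 3. Since $a(V,V)-g^*\le Q$, at most $a(V,V)-g(\mathcal P)\le2Q$ are positive edges.

Call $v\in D_i$ *moved* if $\ell(v)\ne\ell(w_i)$, and let $m_i$ be the number of moved vertices in $D_i$. For uniform $x\in(0,1]$, the expectation of $\sum_im_i|D_i|$ is exactly the number of pairs just counted. We can therefore fix representatives with

$$\sum_im_i|D_i|\le21Q,\qquad m:=\sum_im_i\le\Big(2k\sum_im_i^2\Big)^{1/2}\le7\sqrt{kQ}.\tag{4}$$

(2) *The sample.* For now, give all matrices one column for every piece, including pieces that miss $T$. Let $Z$ be the indicator matrix of $\mathcal P$, and put $\Delta=Z-Z^0$. The row $\Delta_v$ vanishes unless $v$ is moved, and always $\|\Delta_v\|^2\le2$. Hence

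$$\frac\lambda2\|\Delta\|^2\le\lambda m\le\frac{14Q}t.\tag{5}$$

Choose $S$ at random, and let $\xi_v$ indicate $v\in S$. Row $v$ of $Z-W$ is $(1-\xi_v/\pi_v)\Delta_v$. These scalar factors have mean zero, are uncorrelated, and have variance $1/\pi_v-1$. The diagonal entries of $DD^{\mathsf T}+R^2/(2\lambda)$ are $1+r_v/(2\lambda)$. Thus the sum of the first two penalties in Formula (3) has expectation

$$\sum_v\Big(\frac1{\pi_v}-1\Big)\Big(1+\frac{r_v}{2\lambda}\Big)\|\Delta_v\|^2
\le2\sum_{v\text{ moved}}\Big(\frac{|D(v)|}{t^2}+\frac{Q}{2\lambda kt^2}\Big)
\le\frac{42Q}{t^2}+\frac{7Q}t\le\frac{8Q}t.$$

The first inequality holds because either $\pi_v=1$ or $\pi_v$ is at least each summand of the rate (2). The second uses Formula (4).

By Lemma 3, $\mathbb E|S|\le2kt^2+19kt^2+1\le22kt^2$. Markov's inequality gives a sample with $|S|\le66kt^2$ for which the two penalties total at most $24Q/t$. Together with Formula (5),

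$$H(Z)\ge g(\mathcal P)-38Q/t.\tag{6}$$

Now delete the columns of the pieces that miss $T$. They are zero in $Z^0$ and $W$, so Formula (6) remains true by Lemma 4. Let $P_1,\dots,P_K$ be the remaining pieces. The function $H$ is now exactly the one that the algorithm builds from $\ell|_T$. If $K=0$, then $H(Z)=0$ and every feasible partition satisfies the lemma. Assume $K\ge1$.

(3) *The sizes.* The sum $\sum_j\big(|P_j|^2-\sum_i|P_j\cap D_i|^2\big)$ counts ordered pairs that share a piece but not a reference cluster. It is at most $20Q$ by Lemma 3. For each $i$,

$$\sum_j\Big|\,|P_j\cap D_i|^2-\mathbf 1[\ell(w_i)=j]\,|D_i|^2\Big|\le2m_i|D_i|+m_i^2\le3m_i|D_i|.$$

Formula (4) now gives $\sum_j\big||P_j|^2-b_j\big|\le83Q$.

Take $c_j=\lfloor(|P_j|^2-b_j)/\omega\rfloor$. Then $\sum_j|c_j|\le83Kt+K\le84Kt$ and $s_j^-\le|P_j|\le s_j^+$. The pieces are disjoint subsets of optimal clusters, so $s^-$ is packable. Thus $c$ is valid and $Z\in\mathcal Z(s^+)$.

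By Lemmas 4 and 2, the rounded sets have value at least $H(Z)$. Trimming loses at most $\sum_j\big((s_j^+)^2-(s_j^-)^2\big)\le K\omega=Q/t$, and completion loses nothing. Formula (6) finishes the proof. ■

Step 3 has polynomially many choices, and $|T|\le67kt^2$. The number of vectors $c$ to be tested for one labeling is at most $2^K\binom{84Kt+K}{K}=t^{O(K)}$. By Lemma 4, Step 6 takes polynomial time. Hence each labeling is processed in time $t^{O(K+1)}n^{O(1)}$.

### 4.2 Case 1: $k\le t$

**Theorem 1** If $2\le k\le t$, Algorithm 1 runs in time $k^{O(kt^2)}n^{O(1)}$ and returns a partition of value at least $g^*-39Q/t$.

**Proof** The labeling induced by $\mathcal C^*$ is always listed, so Lemma 5 applies with $\mathcal P=\mathcal C^*$. There are at most $k^{67kt^2}$ labelings, each with $K\le k$. ■

### 4.3 Case 2: $k>t$

The optimal labeling need not have a code, because an optimal cluster may combine unrelated groups merely to reach its size. We separate such groups and let Lemma 1 pack them. Below, walks follow the nonzero entries of $A$ and may repeat vertices.

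**Lemma 6** Let $s\ge1$, and let $U\subseteq V$ satisfy $|U|\le s$ and $a(U,U)\ge s^2/t^2$. Then some $X\subseteq U$ has the following properties:

(i) $|X|\ge s/(4t^2)$;

(ii) any $u,v\in X$, possibly equal, are joined by at least $s^3/t^{11}$ walks of length four in $U$;

(iii) $d_u\ge s/t^5$ for every $u\in X$.

**Proof** Put $\delta=t^{-2}$ and $Y_w=N(w)\cap U$ for $w\in U$. Call $(u,v)\in U^2$ *thin* if $|Y_u\cap Y_v|<\delta^2s/16$. Let $\tau_w$ be the number of thin ordered pairs in $Y_w$.

The Cauchy–Schwarz inequality gives $\sum_w|Y_w|^2\ge\delta^2s^3$, while $\sum_w\tau_w\le\delta^2s^3/16$. Hence some $w$ satisfies $|Y_w|^2-8\tau_w\ge\delta^2s^2/2$. The set $Y=Y_w$ then has at least $\delta s/2$ vertices and at most $|Y|^2/8$ thin pairs.

Let $X$ consist of the vertices of $Y$ with at most $|Y|/4$ thin partners in $Y$. Then $|X|\ge|Y|/2$, which proves (i). For $u,v\in X$, at least $|Y|/2$ vertices of $Y$ form a thin pair with neither. Using them as midpoints gives at least

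$$\frac{\delta s}4\Big(\frac{\delta^2s}{16}\Big)^2=\frac{s^3}{1024\,t^{10}}\ge\frac{s^3}{t^{11}}$$

walks, which proves (ii). Finally, $u$ belongs to a pair that is not thin, so $d_u\ge\delta^2s/16\ge s/t^5$. ■

**Lemma 7** There are a center sample $\Omega$ and a refinement $\mathcal P$ with $g(\mathcal P)\ge g^*-184Q/t$ such that, for every $T\subseteq V$, the labeling induced by $\mathcal P$ on $T$ has a code for $(T,\Omega)$.

**Proof** Consider an optimal cluster $C$, and write $s=|C|$. For $v\in C$, put

$$a_v=|N(v)\cap C|,\qquad q_v=|N(v)\triangle C|=d_v+s-2a_v.$$

Then $\sum_{v\in V}q_v=Q$, and discarding $v$ loses at most $2a_v$ in value.

Call $C$ *anchored* if $|C\triangle D_i|\le s/t$ for some $i$. Otherwise, every row of $X^*-DD^{\mathsf T}$ indexed by $C$ has more than $s/t$ nonzero entries. Lemma 3 therefore gives

$$\sum_{C\text{ not anchored}}|C|^2\le20tQ.\tag{7}$$

(1) *Anchored clusters.* Fix an anchor $D_i$ of $C$. More than half of $D_i$ lies in $C$, so different clusters have different anchors. Keep the vertices $v\in C$ with $|N(v)\cap D_i|\ge d_v/t$ as a single piece, if there are any. Every other $v\in C$ satisfies

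$$a_v\le(d_v+s)/t=(q_v+2a_v)/t,$$

and hence $a_v\le2q_v/t$.

(2) *Cells in the other clusters.* Let $C$ be a cluster that is not anchored. Discard its vertices with $d_v>ts$. They have $a_v\le s$ and $q_v\ge(t-1)s$, so again $a_v\le2q_v/t$. The vertices discarded so far, over all clusters, lose at most $4Q/t$.

Starting from the remaining vertices of $C$, repeatedly remove a set given by Lemma 6, always with $s=|C|$. Call the removed sets *cells*. There are at most $4t^2$ of them, and the leftover set $U$ satisfies $a(U,U)<s^2/t^2$.

If a vertex of $U$ has at least $s/t^5$ neighbors in some cell, attach it to one such cell. Discard the other vertices of $U$. Write $\hat X$ for a cell $X$ together with its attached vertices. Two distinct cells $X,Y$ of $C$ are *linked* if $a(\hat X,\hat Y)\ge s^2/t^7$.

We give up three kinds of ordered pairs with $A_{uv}=1$:

- pairs inside $U$, at most $s^2/t^2$;
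- pairs between discarded vertices of $U$ and cells, at most $2s\cdot4t^2\cdot s/t^5\le s^2/t^2$;
- pairs between $\hat X$ and $\hat Y$ for distinct unlinked cells, at most $16t^4s^2/t^7\le s^2/t^2$.

(3) *Visibility.* All vertices in cells or in $U$ have $d_u\le ts$, so $\Pi_{uv}\ge A_{uv}/(ts)$ for them. By Lemma 6(ii), $(\Pi^4)_{xx'}\ge1/(t^{15}s)$ for $x,x'$ in one cell $X$. If $u$ is attached to $X$ and $x\in X$, summing over the neighbors of $u$ in $X$ shows that $(\Pi^5)_{ux}$ and $(\Pi^5)_{xu}$ are at least $1/(t^{21}s)$. Thus $\Lambda=(I+\Pi)^5$ satisfies

$$\Lambda_{ux},\ \Lambda_{xu}\ge\frac1{t^{21}s}\qquad(u\in\hat X,\ x\in X).$$

Entrywise, $\Gamma\ge\Lambda$ and $\Gamma\ge\Lambda\Pi\Lambda$. For linked cells $X,Y$ and for $x\in X$, $y\in Y$, it follows that

$$\Gamma_{xy}\ge\frac{s^2}{t^7}\cdot\frac1{ts}\cdot\frac1{t^{42}s^2}=\frac1{t^{50}s}.$$

By Lemma 6(iii), $1/(t^{55}d_w)\le1/(t^{50}s)$ for every vertex $w$ of a cell. Consequently, every vertex of $\hat X$ sees every vertex of $X$, and every vertex of $X$ sees every vertex of each cell linked to $X$.

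(4) *The centers.* Choose $\Omega$ at random, and let $\pi_w$ now denote its inclusion probabilities. Since $p\ge n\ge d_w$, we have $\pi_w\le2t^6/d_w$. The rows of $\Gamma$ sum to $2^{11}$, so for every $u$,

$$\sum_{w\text{ seen by }u}\pi_w\le2t^{61}\sum_w\Gamma_{uw}=2^{12}t^{61}.$$

By pairwise independence, the expected number of centers seen by $u$ is at most $1+2^{12}t^{61}\le t^{63}$ even when conditioned on $u\in\Omega$. Hence $u$ is overloaded with probability at most $t^{-17}$, with or without this conditioning.

Call a cell *bad* if it contains no center or contains an overloaded center. For a cell $X$, either some $w\in X$ has $\pi_w=1$, or

$$\mathbb E|X\cap\Omega|\ge\frac s{4t^2}\cdot\frac{t^6}{ts}\ge t^2.$$

The variance of $|X\cap\Omega|$ is at most its mean. By Chebyshev's inequality, $X$ contains no center with probability at most $t^{-2}$. By Lemma 6(iii), $\sum_{w\in X}\pi_w\le2t^{11}$. Thus $X$ contains an overloaded center with probability at most $2t^{-6}\le t^{-2}$.

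Discard $\hat X$ for every bad cell $X$, and discard the overloaded vertices from the other sets $\hat X$. Each vertex is discarded in this step with probability at most $3/t^2$. The expected loss in $C$ is therefore at most $6s^2/t^2$.

For each connected component of the link graph on the cells that are not bad, form one piece from the surviving vertices of its sets $\hat X$. Every lost pair has been counted above. By Formula (7), the expected total loss is at most

$$\frac{4Q}t+\frac{3+6}{t^2}\cdot20tQ=\frac{184Q}t.$$

Fix an $\Omega$ for which this bound holds.

(5) *The code.* Give discarded vertices of $T$ the symbol 0. Give each vertex of $T$ in an anchored piece the index of its anchor.

Choose one center in every cell that is not bad. It is not overloaded, so it belongs to the piece of that cell. Each remaining $v\in T$ lies in some $\hat X$, and its route begins with one step to the chosen center of $X$. For each piece containing such vertices, extend one of these routes by traversing a spanning tree of the piece's link graph through the chosen centers.

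All steps are allowed by (3). There are at most $4kt^2$ cells, so the total length is at most $|T|+8kt^2$. Each route stays inside its piece and meets the extended route of that piece. Hence the code determines exactly the labeling induced by $\mathcal P$. ■

**Theorem 2** If $k>t$, Algorithm 1 runs in time $t^{O(kt^2)}n^{O(1)}$ and returns a partition of value at least $g^*-223Q/t$.

**Proof** Take $\Omega$ and $\mathcal P$ from Lemma 7. Since $184/t<1$, Lemma 5 applies to $\mathcal P$. The required labeling is listed whichever test set Lemma 5 selects. The total loss is at most $(184+39)Q/t$.

A vertex has at most $t$ admissible indices, and each step of a route has at most $t^{80}$ choices. Using a separator after each route, a code is specified by a string of length at most $2|T|+8kt^2$ over $t^{80}+t+2$ symbols. Hence each of the $p^2$ center samples gives $t^{O(kt^2)}$ codes, which can be enumerated through these strings. Each has $K\le|T|\le67kt^2$, and the time bound follows. ■

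Theorems 1 and 2 together give our main result.

**Theorem 3** Let $k\ge2$ and $0<\varepsilon\le1/2$. For every labeled complete graph and all prescribed sizes $n_1,\dots,n_k$, Algorithm 1 deterministically returns a partition with exactly these sizes and at most $(1+\varepsilon)OPT$ disagreements, in time

$$\min\{k,1/\varepsilon\}^{O(k/\varepsilon^2)}\,n^{O(1)}.$$

The hidden constants are absolute. In particular, Algorithm 1 is a $(1,1+\varepsilon)$-balanced approximation algorithm for the B2-CorCP with running time $2^{O(1/\varepsilon^2)}n^{O(1)}$, and it is a PTAS whenever $k=O(\log n)$.

**Proof** By Formula (1), twice the cost of the output is at most $Q+446Q/t\le(1+\varepsilon)Q$. The running time is $\min\{k,t\}^{O(kt^2)}n^{O(1)}$, and $t=O(1/\varepsilon)$. ■

## 5 Hardness

### 5.1 Two clusters

**Theorem 4** For every fixed $M\ge1$, the B2-CorCP is NP-hard on $M$-positive edge dominant graphs. It has no fully polynomial time approximation scheme on these graphs unless P = NP.

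**Proof** Let $F$ be an instance of unweighted Max-Cut, which is NP-hard [22], without isolated vertices. Let the negative edges form $2b$ disjoint copies of $F$, where $b=\lceil M\rceil+1$, and make all other edges positive. Each vertex has fewer than $|V(F)|$ negative edges and at least $(2b-1)|V(F)|$ positive edges. The graph is therefore $M$-positive edge dominant.

A bisection that cuts $x$ negative edges has cost $n^2/4+|E^-|-2x$. Clearly $x\le2b\cdot\mathrm{maxcut}(F)$. Equality is attained by using a maximum cut in $b$ copies and its reverse in the other $b$ copies. Thus $OPT$ determines $\mathrm{maxcut}(F)$. Costs are integers below $n^2$, so ratio $1+n^{-2}$ would give an optimal solution. ■

### 5.2 Many clusters

We use Gap-ETH [23, 24] in the following form. There are constants $\gamma>0$ and $B$ for which no $2^{o(q)}$-time algorithm solves this problem: given a 3-CNF formula with $q$ clauses and at most $B$ occurrences of each variable, distinguish the case that it is satisfiable from the case that every assignment violates at least $\gamma q$ clauses. The bound on occurrences comes from the linear-size reduction of Ref. [25].

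**Theorem 5** Assume Gap-ETH. There is an $\varepsilon_0>0$ such that the B$k$-CorCP has no $(1,1+\varepsilon_0)$-balanced approximation algorithm

(i) with running time $2^{o(k)}n^{O(1)}$; or

(ii) with polynomial running time on the instances with $k\le f(n)\log n$, where $f$ is any fixed unbounded, nondecreasing, polynomial time computable function.

**Proof** We use the classical gadgets for three-dimensional matching and partition into triangles [22], keeping track of the size and the gap.

(1) *From formulas to triples.* For a variable with $d$ occurrences, create ring elements $z_1,\dots,z_{2d}$, tips $y_1,\dots,y_{2d}$, and the triples $\{z_j,z_{j+1},y_j\}$, with cyclic indices. For each clause, create two elements. If the clause contains the $i$-th occurrence of a variable, add a triple consisting of these two elements and one tip of that variable. The tip is $y_{2i}$ for a positive literal and $y_{2i-1}$ for a negative literal. Take three copies of this system, and for each tip add the triple of its three copies. There are $\Theta(q)$ elements and triples.

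A satisfying assignment gives an exact cover. In all copies, choose the odd ring triples for true variables, the even ones for false variables, and the triple of one fixed true literal in each clause. Cover the unused tips by the triples joining their copies.

Conversely, suppose that disjoint triples leave $u$ elements uncovered. In the first copy, a fully covered ring uses all its odd triples or all its even triples, which defines a truth value. A clause is satisfied if its two elements and the rings of its variables are covered. Thus some assignment violates at most $Bu$ clauses, and $u\ge\gamma q/B$ in the unsatisfiable case.

(2) *From triples to clusters.* Make every element a vertex. For each triple and each of its members $x$, add new vertices $a,b,c$ and positive edges $xa,xb,ab,ac,bc$. Join the three $c$-vertices of the triple by a positive triangle. All other edges are negative. Ask for $k=n/3=\Theta(q)$ clusters of size three.

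A partition with $\nu$ negative edges inside its clusters has cost $|E^+|-n+2\nu$. An exact cover gives $\nu=0$: use the triangles $xab$ and the triangle of $c$-vertices for chosen triples, and the triangles $abc$ for the others.

In any partition, at most $3\nu$ vertices lie in clusters that are not positive triangles. Consider a triple whose nine new vertices all lie in clusters that are positive triangles. If one of its triangles $xab$ is a cluster, then its $c$-vertices form a cluster, and hence all three of its triangles $xab$ are clusters. The triples selected in this way are disjoint. Each of the at most $3\nu$ exceptional vertices accounts for at most three uncovered elements. In the unsatisfiable case, therefore, $\nu\ge\gamma q/(9B)$.

Since $|E^+|=O(q)$, the optima in the two cases differ by a factor greater than $1+\varepsilon_0$ for some constant $\varepsilon_0>0$. This proves (i).

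(3) *Enlarging the clusters.* Replace each vertex by a positive clique of $\mu$ twins, and ask for $k$ clusters of size $3\mu$. Given a feasible partition of the new graph, let $Z_{vj}$ be the fraction of the twins of $v$ in cluster $j$. Then $Z\in\mathcal Z(3,\dots,3)$, and the partition has value $\mu^2g(Z)$. By Lemmas 1 and 2, this is at most $\mu^2g^*$, and keeping twins together attains equality. By Formula (1), the optimum is multiplied by exactly $\mu^2$.

Choose the least $\mu$ with $k\le f(3k\mu)\log(3k\mu)$. For every constant $\eta>0$, the value $\lceil2^{\eta k}\rceil$ satisfies this inequality once $k$ is large. Hence $\mu=2^{o(k)}$. An algorithm as in (ii) would distinguish the two cases in time $2^{o(q)}$. ■

## 6 Discussion and Conclusion

On labeled complete graphs, exactly prescribed cluster sizes admit a deterministic approximation scheme whose exponent is linear in the number of clusters. For two equal clusters, this gives exact balance and ratio $1+\varepsilon$ with no dominance assumption. The constants are large and have not been optimized, and we make no claim of practical efficiency. Two questions remain.

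- Can the running time be reduced to $2^{O(k/\varepsilon^2)}n^{O(1)}$ for all $k$ and $\varepsilon$?
- Can the same dependence on $k$ be achieved when each cluster must contain prescribed numbers of vertices from several groups?

## References

[1] N. Bansal, A. Blum, and S. Chawla, Correlation clustering, *Mach. Learn.*, vol. 56, pp. 89–113, 2004.

[2] M. Charikar, V. Guruswami, and A. Wirth, Clustering with qualitative information, *J. Comput. Syst. Sci.*, vol. 71, no. 3, pp. 360–383, 2005.

[3] S. Chawla, K. Makarychev, T. Schramm, and G. Yaroslavtsev, Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs, in *Proc. STOC*, 2015, pp. 219–228.

[4] D. García-Soriano and A. Schohn, Approximate dual separation for the cluster LP: A 1.387-approximation for correlation clustering, arXiv:2607.27829, 2026.

[5] I. Giotis and V. Guruswami, Correlation clustering with a fixed number of clusters, *Theory Comput.*, vol. 2, pp. 249–266, 2006.

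[6] M. Karpinski and W. Schudy, Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems, in *Proc. STOC*, 2009; arXiv:0811.3244.

[7] M. Derakhshan, A. Ghasemi, R. Rajaraman, O. Wasim, and T. Wilson, Competitive random-order correlation k-clustering, arXiv:2609.35555, 2026.

[8] G. J. Puleo and O. Milenkovic, Correlation clustering with constrained cluster sizes and extended weights bounds, *SIAM J. Optim.*, vol. 25, no. 3, pp. 1857–1872, 2015.

[9] C. Ma, G. Chen, Y. Chen, G. Lin, J. Ma, and L. Wang, Improved approximation algorithms for capacitated cluster editing, arXiv:2611.05916, 2026.

[10] S. Ji, D. Xu, D. Du, L. Gai, and Z. Zhao, Approximation algorithm for the balanced 2-correlation clustering problem, *Tsinghua Science and Technology*, vol. 27, no. 5, pp. 777–784, 2022.

[11] S. Arora, D. Karger, and M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. Syst. Sci.*, vol. 58, no. 1, pp. 193–210, 1999.

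[12] K. Deguchi, K. Kawarabayashi, and H. Mori, EPTAS for hard graph cut problems for dense graphs, arXiv:2605.07265, 2026.

[13] J. Liu, W. Wang, Q. Tian, and W. Wang, An EPTAS for comparing clusterings with prescribed cluster sizes, arXiv:2612.17939, 2026.

[14] A. Frieze, R. Kannan, and S. Vempala, Fast Monte-Carlo algorithms for finding low-rank approximations, *J. ACM*, vol. 51, no. 6, pp. 1025–1041, 2004.

[15] W. W. Hager and Y. Krylyuk, Graph partitioning and continuous quadratic programming, *SIAM J. Discrete Math.*, vol. 12, no. 4, pp. 500–523, 1999.

[16] A. A. Ageev and M. I. Sviridenko, Pipage rounding: A new method of constructing algorithms with proven performance guarantee, *J. Comb. Optim.*, vol. 8, pp. 307–328, 2004.

[17] W. W. Hager, D. T. Phan, and H. Zhang, An exact algorithm for graph partitioning, *Math. Program.*, vol. 137, pp. 531–556, 2013.

[18] J. Fox and B. Sudakov, Dependent random choice, *Random Struct. Algorithms*, vol. 38, pp. 68–99, 2011.

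[19] V. Cohen-Addad, E. Lee, S. Li, and A. Newman, Handling correlated rounding error via preclustering: A 1.73-approximation for correlation clustering, in *Proc. FOCS*, 2023.

[20] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, vol. 20, no. 5, pp. 223–228, 1980.

[21] C. Eckart and G. Young, The approximation of one matrix by another of lower rank, *Psychometrika*, vol. 1, pp. 211–218, 1936.

[22] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[23] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[24] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in *Proc. ICALP*, 2017.

[25] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. Syst. Sci.*, vol. 43, no. 3, pp. 425–440, 1991.
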